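# Critical Walls between Blocks in Metric Neural Networks

Claude

*Autonomous unpublished manuscript*

A Hebbian network on a ring can retrieve a pattern in some blocks and its negative in the others. We ask what happens at the walls between the blocks. We consider binary neurons at zero temperature, each linked to its $K$ nearest neighbors on a ring of size $e^{o(K)}$, and let $K\to\infty$ and then the load $\alpha\to0$. We prove that a sharp wall feeds the crosstalk back to itself with gain one, so that its width initially grows linearly in time. No fixed point has a wall with fewer than $(1-o(1))K/(2\sqrt{\pi\ln(1/\alpha)})$ wrong neurons, whereas the signal-to-noise estimate is of order $K\sqrt\alpha$. For sufficiently long blocks this bound is attained, by fixed points with an explicit error-function profile. For equal blocks at extreme dilution, the linear growth persists when directed random links are added.

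## I. INTRODUCTION

Attractor networks with local connections can hold information that the global overlap does not detect. Dominguez, Koroutchev, Serrano and Rodríguez [1] found that a small-world Hebbian network has *block states*, which follow a pattern on some arcs of the ring and its negative on the others. In their theory the block boundaries reduce the mean signal by a constant factor. The crosstalk from the other patterns has the same variance at every neuron.

Domains in short-range networks were studied by Noest [2]. The closest rigorous work we know is that of Bovier, Gayrard and Picco [3], who treat the same ring at positive temperature and vanishing load. They bound the extent and the cost of an interface, and note that their methods do not give its shape. At small extensive load, the classical results [4],[5] concern states close to a single pattern.

Two questions remain: how much crosstalk is there inside a wall, and how sharp can a stationary wall be? The purpose of this work is to answer them at small extensive load $\alpha$.

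The signal vanishes linearly at a wall and the bare crosstalk is of order $\sqrt\alpha$. This suggests a width of order $\sqrt\alpha$, in units of the range of the links, but the estimate holds for only a bounded number of steps. Across the wall the signal takes all values in $[-1,1]$ uniformly. It thus acts as a *dither*, the device used to linearize a quantizer [6], and the wall responds to every stored pattern with susceptibility $\chi=1$. This is the value at which the feedback factor $(1-\chi)^{-2}$ of Ref. [7] diverges. The wall therefore accumulates crosstalk until enough of its wrong neurons are too far apart to be linked. At width $r$ the fraction of such pairs is about $e^{-1/(4r^2)}$, and equating it to $\sqrt\alpha$ gives $r^2=1/(2\ln(1/\alpha))$. We prove the accumulation law, and we prove that this value gives the minimal thickness of a stationary wall, including the constant.

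## II. THE TOPOLOGY AND THE WALLS

There are $N$ neurons $\sigma_i=\pm1$ on a ring. The topology matrix has $C_{ij}=1$ if $0<|i-j|\le R$, and $C_{ij}=0$ otherwise. The degree is $K=2R$ and the connectivity is $\gamma=K/N$. This is the case $\omega=0$ of Ref. [1]. The network stores $P=\lfloor\alpha K\rfloor$ independent unbiased binary patterns $\xi^\mu$ by the Hebb rule.

To follow the first pattern, set $s_i=\xi_i^1\sigma_i$ and $\zeta_i=(\xi_i^1\xi_i^\mu)_{\mu\le P}$. The first coordinate of $\zeta_i$ is $1$ and the others are independent signs. The parallel dynamics is

$$s_i(t+1)=\operatorname{sign}h_i(t),\qquad h=Js,\qquad J_{ij}=C_{ij}\,\zeta_i\cdot\zeta_j/K, \tag{1}$$

and a neuron with zero field keeps its state. The relevant scales are

$$\Lambda=\ln(1/\alpha),\qquad r_*=(2\Lambda)^{-1/2},\qquad w_*=(\pi\Lambda)^{-1/2},\qquad T_*=r_*/\sqrt\alpha .$$

A *sharp block state* has $s=+1$ and $s=-1$ on alternate arcs. Near a wall at a half-integer position $x$, put $y_i=(i-x)/R$ and $s^0_i=\operatorname{sign}y_i$. A descending wall is always treated by replacing $s$ with $-s$. For any state $s$, define the *thickness* at $x$ and the vector of *local overlaps* by

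$$w_x(s)=\frac1K\sum_{|y_i|\le4}|s_i-s_i^0|,\qquad M(s)=\frac1K\sum_{i\in W}\zeta_is_i, \tag{2}$$

where $W=\{i:|y_i|<1\}$. Thus $Rw_x$ counts the wrong neurons. The bare crosstalk is $\nu=\nu_x=M(s^0)$, and $|\nu|^2\to\alpha$ as $K\to\infty$.

Fix $\varepsilon\in(0,1/2)$. We say that $s$ has a *profile of width $r$* at $x$ if

$$\Big|\frac1K\sum_{i\in I}\Big[s_i-\operatorname{erf}\frac{y_i}{\sqrt2\,r}\Big]\Big|\le\varepsilon r \tag{3}$$

for every interval $I\subset\{|y_i|\le4\}$. For small $r$ and large $K$, this gives $|w_x-r\sqrt{2/\pi}|\le3\varepsilon r$. In particular, width $r_*$ corresponds to thickness $w_*$.

In all four theorems, $0<\alpha<\alpha_0(\varepsilon)$ is fixed and $20K\le N=e^{o(K)}$. The conclusions hold with probability tending to one as $K\to\infty$. The letters $c,C$ denote positive absolute constants.

**Theorem 1.** *Start from a sharp block state whose blocks have length at least $10K$. At every wall, for all $1\le t\le(1-\varepsilon)T_*$,*

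$$|M(s(t))-(t+1)\nu|\le\varepsilon t\sqrt\alpha ,$$

*and $s(t)$ has a profile of width $t\sqrt\alpha$.*

**Theorem 2.** *For every position $x$ and every initial state, $w_x(s(t))>(1-\varepsilon)w_*$ at some time $t\le CT_*$. In particular, every fixed point has $w_x>(1-\varepsilon)w_*$ at every $x$.*

Divide the ring into an even number $b$ of equal blocks, of length $L\ge10K$ and with overlaps $m_l$. Summing Theorem 2 over the walls, the block order parameter of any fixed point satisfies

$$\delta\equiv\frac1b\sum_l(-1)^lm_l\le1-(1-\varepsilon)\frac{\gamma b}{\sqrt{\pi\ln(1/\alpha)}}. \tag{4}$$

At fixed $\gamma b$, the homogeneous field of Ref. [1] would instead give a deficit exponentially small in $1/\alpha$. The next theorem shows that the constant in Theorem 2 is optimal.

**Theorem 3.** *Let $b$ be even and $L=N/b\ge bK^4$. There is a fixed point with $b$ walls, each within $CL/K$ of a block boundary and each with a profile of width $r_*$, namely $\operatorname{erf}(y\sqrt{\ln(1/\alpha)})$. At each wall,*

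$$\Big|\sum_{\mu\ge2}M_\mu^2-\frac1{2\Lambda}\Big|\le\frac{\varepsilon}{\Lambda}.$$

*Every interval of $K$ sites farther than $R$ from the walls contains at most $\sqrt\alpha K$ wrong neurons.*

**Theorem 4.** *Give each neuron, in addition, $K_r$ directed Hebbian inputs from independent uniform sites, with $K_r/(K+K_r)\to\omega<1$. Suppose that there is a fixed even number of equal blocks and that $\ln N/\ln K\to\infty$. Then Theorem 1 holds with width $[\alpha(t^2+\omega/(1-\omega))]^{1/2}$. Here $\alpha$ is still the load per local link, and $\alpha_0$ also depends on $\omega$.*

## III. THE LOCAL FIELD

The symbol $o_K(1)$ refers to $K\to\infty$. The symbols $o$ and $O$ refer to the subsequent limit $\alpha\to0$, uniformly in states, times and positions, and $\tilde O$ hides a power of $\Lambda$. A quantity is *negligible*, written $\mathrm{negl}$, if it is $O(\sqrt\alpha\Lambda^{-k})$ for every fixed $k$.

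Each probabilistic estimate in this section fails with probability at most $e^{-c(\alpha)K}$, once a tolerance is fixed for its $o_K(1)$ terms. We may therefore assume it for $e^{o(K)}$ choices of parameters, in particular for all wall positions and intervals.

We write

$$\|u\|=\frac1K\sum_i|u_i|,\qquad\langle u,v\rangle=\frac1K\sum_iu_iv_i,\qquad Z(u)=\frac1K\sum_i\zeta_iu_i .$$

The *mass* of a set of sites is its cardinality divided by $K$. A vector in $\mathbb R^P$ is *transverse* if it is orthogonal to the first basis vector $e_1$. Let $\zeta$ be an independent copy of $\zeta_i$, and let $z$ be a standard Gaussian.

The coordinates of $\zeta$ are orthonormal and its projections are sub-Gaussian. Hence, for any function $f$ and any event $F$ of probability $p$,

$$|E\zeta f|\le(Ef^2)^{1/2},\qquad|E\zeta1_F|\le Cp\sqrt{\ln(e/p)}. \tag{5}$$

We also use the Berry–Esseen bounds. For transverse $a$, the laws of $\zeta\cdot a$ and $|a|z$ are within $C|a|_\infty/|a|$ in Kolmogorov distance and within $C|a|_\infty$ in Wasserstein distance.

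Let $\operatorname{cl}$ denote clipping to $[-1,1]$. The dither identity, and the *trial state* associated with $A\in\mathbb R^P$, are

$$\frac12\int_{-1}^1\operatorname{sign}(y+X)\,dy=\operatorname{cl}X,\qquad s^A_i=\operatorname{sign}\big(y_i+\operatorname{cl}(\zeta_i\cdot A)\big), \tag{6}$$

with $\operatorname{sign}0=1$ in trial states. We put $X=\zeta\cdot A$ and $\tilde\zeta_i^A=\zeta_is_i^A-E\zeta_is_i^A$.

The first lemma is in the spirit of Refs. [4],[5]. For a fixed matrix $D$ with entries in $[-1,1]$, put $J^D_{ij}=D_{ij}\zeta_i\cdot\zeta_j/K$.

**Lemma 1.** *On any interval of $10K$ sites, the following hold for all $u,v$ with entries in $\{0,\pm1,\pm2\}$, all $\rho\in[\alpha,1]$ and all $A$.*

*(a) $|\langle v,J^Du\rangle|\le C\ln(e/\rho)(\|u\|+\rho)(\|v\|+\rho)$, and $|Z(u)|\le C\sqrt{\ln(e/\rho)}\,(\|u\|+\rho)$.*

*(b) $|(J^Du)_i|\le C\ln(e/\rho)(\|u\|+\rho)$ outside a set of mass $\rho$.*

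*(c) $|\zeta_i\cdot A|\le C\sqrt\Lambda\,|A|$ outside a set of mass $\alpha$.*

*(d) $(Js^0)_i=\operatorname{cl}y_i+\tilde O(\sqrt\alpha)$ outside a set of mass $\alpha$.*

*Proof.* By the Hanson–Wright inequality [8], a quadratic form in independent signs with matrix $Q$ deviates from its mean by more than $t$ with probability at most $2\exp[-c\min(t^2/\|Q\|_F^2,\,t/\|Q\|_{op})]$.

Let $u,v$ have supports of mass at most $\rho$. There are at most $\exp[CK\rho\ln(e/\rho)]$ such pairs. The form $K^2\langle v,J^Du\rangle$ has mean $O(\rho^2K^2)$, with $\|Q\|_F^2\le CP\rho^2K^2$ and $\|Q\|_{op}\le C\rho K$. Take $t=C\rho^2K^2\ln(e/\rho)$ and a union bound. Splitting general supports into pieces of mass $\rho$ gives the first part of (a). The second part is the case $D_{ij}\equiv1$, $v=u$.

For (b) and (c), test (a) against the signs of the largest entries. For (d), repeat the union bound with $u=s^0$ fixed and $v$ supported on mass $\alpha$. Now $\|Q\|_F^2\le C\alpha^2K^3$ and $\|Q\|_{op}\le C\sqrt\alpha K$, so $t=C\alpha^{3/2}\Lambda K^2$ suffices. ∎

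**Lemma 2.** *On at most $10K$ sites, let $V_i\in\mathbb R^{P+3}$ be independent vectors whose coordinates include $\zeta_i$ and $y_i$. Let $S$ be the set of sites at which $V_i$ lies in a given Boolean combination of ten half-spaces, and let $p(S)$ be its expected mass. Simultaneously for all such combinations and all $p\in[\alpha,10]$ with $p\ge p(S)$,*

$$|Z(1_S)-EZ(1_S)|\le C\sqrt{\alpha p}\,\ln(\Lambda/p)+\tilde O(\alpha).$$

*In particular, $S$ has mass at most $2p(S)+\tilde O(\alpha)$.*

*Proof.* We use the following bound [9],[10]. Consider a class of functions of $n$ independent variables, bounded by $U$, with average second moments at most $\sigma^2\le U^2$ and uniform $L^2$ covering numbers at most $(C/\eta)^d$ at radius $\eta U$. With probability at least $1-e^{-d}$, all its centered sums are at most

$$C\big[\sigma\sqrt{nd\ln(CU/\sigma)}+Ud\ln(CU/\sigma)\big].$$

The expectation bound in [9] is stated for identical laws. It transfers to independent variables by symmetrization and Jensen's inequality, because $n$ draws from the average law use each index with probability at least $1-1/e$.

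Apply this to the functions $(\zeta_i\cdot e)1_S$ with $|e|=1$, clipped at $U=C\sqrt\Lambda$. The Vapnik–Chervonenkis bound gives $d=O(P)$, and sub-Gaussianity allows $\sigma^2=Cp\ln(20/p)$. By Lemma 1(a),(c), clipping costs $\tilde O(\alpha)$. The last claim follows from the first coordinate. ∎

**Lemma 3.** *Fix $A$, a unit vector $e$ and weights $|c_i|\le1$ on at most $10K$ sites, and put $\Gamma=K^{-1}\sum_i c_i\tilde\zeta_i^A$. Then*

$$|\Gamma|^2=\alpha\langle c,c\rangle+o_K(1),\qquad\Gamma\cdot e=o_K(1),\qquad|\Gamma|_\infty=o_K(1).$$

*Moreover, $|\sum_{i\in I}\tilde\zeta_i^0|^2\le CP|I|$ for every interval $I$.*

*Proof.* All claims except the first follow from Hoeffding's inequality, with a net of the sphere for the last one.

For the first, let $S_k$ be the partial sums of $c_i\tilde\zeta_i^A$. Then $|S_k|^2-\sum_{i\le k}c_i^2|\tilde\zeta_i^A|^2$ is a martingale. Stop it when $|S_k|>K$. Its increments are then conditionally sub-Gaussian with scale $CK$, so it exceeds $\eta K^2$ in modulus with probability at most $2e^{-c\eta^2K}$. Since $|\tilde\zeta_i^A|=\sqrt P+O(1)$ and $\alpha$ is small, stopping does not occur on the complementary event. The claim follows. ∎

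For $\kappa\in[0.99,1.01]$, call $A$ *light* if $A=A'+A''$ with $|A'|_1\le\Lambda^{-1/4}$ and $|A''|\le r_*/\sqrt\kappa$. Hoeffding's inequality gives

$$\Pr(|X|\ge y)\le2\alpha^{\kappa(y-\Lambda^{-1/4})_+^2}. \tag{7}$$

By (5)–(7), $EZ(s^A-s^0)=E[\zeta\operatorname{cl}X]+o_K(1)=A+\mathrm{negl}$. Lemma 2 with $p=2\Lambda^{-1/4}$ then yields, for all light $A$,

$$M(s^A)=A+\nu+o(\sqrt\alpha). \tag{8}$$

This is the unit gain. We must show that the actual dynamics follows it.

The mean overlap vector seen by a neuron at $y$ is

$$H_A(y)=E[\zeta\operatorname{cl}(y+\operatorname{cl}X)].$$

By (5), it is bounded by $1$ and is $1$-Lipschitz. Its first coordinate is $\operatorname{cl}y+O(|A|)$. For $\mu\ge2$, averaging over $\zeta^\mu$ gives

$$H_A(y)_\mu=A_\mu\Pr\big(|X^{(\mu)}|<1,\ |y+X^{(\mu)}|<1\big), \tag{9}$$

where $X^{(\mu)}$ is $X$ with $\zeta^\mu$ replaced by a uniform variable on $[-1,1]$.

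We call $s$ *near* $s'$ on a region if $\|(s-s')1_I\|\le\Lambda^{-3}$ for every interval $I$ of at most $K$ sites in that region.

**Lemma 4.** *Let $A$ be light, let $I$ be an interval of $K$ sites, and let $s$ be near $s^A$ within distance $R$ of $I$. For $0\le\tau\le y\le3/4$, the sites of $I$ with $|y_i|\ge y$ and $s_i^0(Js)_i\le\tau$ have mass at most $\alpha^{\kappa(y-\tau)^2-o(1)}$.*

*Proof.* Cut $I$ into pieces of mass $\Lambda^{-3}$. For a piece located at $y'$, let $I'$ be the set of sites within distance $R$ of all its sites. Apply Lemma 1(b) to $s-s^A$ and to the two fringes of $I'$. Outside mass $C\alpha$ of the piece, this gives

$$(Js)_i=\zeta_i\cdot Z(s^A1_{I'})+O(\Lambda^{-2}).$$

By Lemma 2, $Z(s^A1_{I'})=H_A(y')+O(\Lambda^{-3})$. By (9), the transverse part $\hat A$ of $H_A(y')$ is light. So, by Lemma 1(c), all but mass $C\alpha$ of the sites in question satisfy $|\zeta_i\cdot\hat A|\ge y-\tau-o(1)$. Apply (7) and Lemma 2, and sum over the pieces. ∎

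Call $s$ *confined* if, for all $1/4\le y\le3/4$, it differs from $s^0$ on mass at most $\alpha^{\kappa y^2-o(1)}$ of $\{y\le|y_i|\le2\}$. Light trial states are confined by Lemma 2. By Lemma 4, so is the update of any state that is near a light trial state on $|y_i|\le3$. We fix the $o(1)$ in the definition so that it covers both cases.

Put $D_{ij}=1_{|i-j|\le R}-1_{j\in W}$. For $i\in W$ and any state $s$ we have the exact decomposition

$$h_i=\ell_i+g_i+\big(J^D(s-s^0)\big)_i-\frac PKs_i, \tag{10}$$

$$\ell_i=y_i+\zeta_i\cdot M(s),\qquad g_i=\zeta_i\cdot B_i,\qquad B_i=\frac1K\sum_jD_{ij}\tilde\zeta_j^0 .$$

Here $D_{ij}=0$ unless $1-|y_i|\le|y_j|\le1+|y_i|$.

Taking $s=s^0$ in (10), Lemma 1(c),(d) show that $g_i=\tilde O(\sqrt\alpha)$ outside mass $2\alpha$. Now let $s$ be confined, and apply Lemma 1(b) on strips of width $1/\Lambda$. Outside mass $\tilde O(\alpha)$ of $\{|y_i|<3/4\}$ we obtain

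$$|h_i-\ell_i|\le\theta(|y_i|),\qquad\theta(y)=\alpha^{\min\{\kappa(1-y)^2,\,1/2\}-o(1)}. \tag{11}$$

Finally, for given $X$, the sites with $|y_i+X|\le\tau$ have mass at most $\tau+1/K$. For light $A$ and $\tau\le\Lambda^{-1/4}$, Lemma 2 therefore gives

$$\operatorname{mass}\{i\in W:|y_i|\ge y,\ |y_i+\zeta_i\cdot A|\le\tau\}\le\tau\min\{3,\alpha^{\kappa y^2-o(1)}\}+\tilde O(\alpha). \tag{12}$$

The bound $3\tau+\tilde O(\alpha)$ holds for every $A$.

## IV. GROWING WALLS

**Lemma 5.** *Fix $\kappa>1$. If $s$ and its update $s'$ are confined and $M=M(s)$ is light, then*

$$\|(s'-s^M)1_W\|=o(\sqrt\alpha),\qquad M(s')=M+\nu+o(\sqrt\alpha).$$

*Proof.* Let $v=(s'-s^M)1_W$. By (8), it suffices to show that $\|v\|$ and $|Z(v)|$ are $o(\sqrt\alpha)$. By Lemma 1(a), sets of negligible mass may be ignored. This disposes of $|y_i|\ge3/4$, since both states are confined.

On $1/4\le|y_i|<3/4$, a disagreement requires $|\ell_i|\le\theta$. By (11) and (12), a strip at $y$ contributes mass at most $\theta(y)\alpha^{\kappa y^2-o(1)}+\tilde O(\alpha)$. This is negligible, because

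$$\kappa[(1-y)^2+y^2]\ge\kappa/2>1/2\qquad\text{and}\qquad1/2+\kappa y^2>9/16 .$$

On $|y_i|<1/4$, the third term of (10) involves only sites with $|y_j|>3/4$. Hence, up to negligible mass, the disagreements lie in

$$S=\{i:|y_i|<1/4,\ |\ell_i|\le|g_i|+\tau\},$$

with $\tau$ negligible. Condition on the patterns at $|y_j|>3/4$, which determine the $B_i$ for this zone. Lemma 3 gives $|B_i|^2\le C\alpha|y_i|$ and $|B_i-B_j|^2\le C\alpha|y_i-y_j|$. By Khintchine's inequality and Kolmogorov's continuity criterion, the variable $G=\max_i|\zeta\cdot B_i|/|y_i|^{1/4}$ satisfies $EG^4\le C\alpha^2$.

Treat $M$ as a fixed light vector, which the uniformity of Lemma 2 permits. The inequality $|y_i+X|\le|\zeta\cdot B_i|+\tau$ forces $|y_i|\le|X|+G+\tau$, and hence

$$|y_i+X|\le\tau+G(|X|+G+\tau)^{1/4}.$$

Sum over $i$ inside the expectation and apply Hölder's inequality. For every unit vector $e$,

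$$\frac1K\sum_iE\big[|\zeta_i\cdot e|\,1_{i\in S}\big]\le C\sqrt\alpha\,\Lambda^{-1/16}.$$

The choice $e=e_1$ bounds $p(S)$. Now apply Lemma 2 to $S\cap\{\pm\zeta_i\cdot e>0\}$, with $g_i$ as an extra coordinate. It gives $K^{-1}\sum_{i\in S}|\zeta_i\cdot e|=o(\sqrt\alpha)$, uniformly in $e$ and $M$. This bounds both $\|v\|$ and $|Z(v)|$. ∎

Put $n=n_x=\nu_x/\sqrt\alpha$. By Lemma 3, $|n|=1+o_K(1)$ and $|n|_\infty=o_K(1)$. We will use the following consequence.

*Profile criterion.* If $\sqrt\alpha\le r\le r_*$, $|A-rn|=o(r)$, and $\|s-s^A\|=o(r)$ on $|y_i|\le4$, then $s$ has a profile of width $r$.

Indeed, by Lemma 2 we may replace $s_i^A$ in (3) by its mean, at a cost $o(\sqrt\alpha)$. What remains is bounded, up to $o_K(1)$, by the Wasserstein distance between $\operatorname{cl}X$ and $rz$, which is $o(r)$.

*Proof of Theorem 1.* Choose $\kappa>1$ so that all vectors of norm at most $(1-\varepsilon/2)r_*$ are light. We prove three properties by induction on $t$:

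- $s(t)$ is confined at each wall;
- on the whole ring, $s(t)$ is near a state glued from light trial states;
- $M(s(t))=(t+1)\nu+o(t\sqrt\alpha)$ at each wall.

They hold at $t=0$. If they hold at time $t$, Lemma 4 shows that $s(t+1)$ is confined, and that its errors have negligible mass in every interval of $K$ sites outside the zones $W$. The vector $M(s(t))$ is light, so Lemma 5 completes the step. Only the error in $M$ accumulates, by $o(\sqrt\alpha)$ per step.

The profile criterion with $A=M(s(t-1))$ gives the width $t\sqrt\alpha$. ∎

*Proof of Theorem 2.* Suppose that $w_x(s(t))\le(1-\varepsilon)w_*$ for $0\le t\le T$, and write $M_t=M(s(t))$. Apply Lemma 1(a),(b) with $\rho=\Lambda^{-10}$, together with Lemma 1(d). They show that $|M_t|\le Cw_*\sqrt{\ln\Lambda}$. They also show that, for $t\ge1$, the errors of $s(t)$ in $1/4\le|y_i|\le3$ have mass $O(\Lambda^{-10})$.

Let $1\le t<T$. By (10), $h_i=\ell_i+O(\Lambda^{-9})$ on $|y_i|<1/4$, outside mass $\tilde O(\alpha)$. Also, $X=\zeta\cdot M_t$ satisfies $\Pr(|X|\ge1/4)\le2e^{-c\Lambda/\ln\Lambda}$. By (12) and Lemma 2,

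$$\|s(t+1)-s^{M_t}\|=O(\Lambda^{-9})\quad\text{on }|y_i|\le3 .$$

Since $\|s^{M_t}-s^0\|=E|X|+o(w_*)$, we conclude that $E|X|\le(1-\varepsilon+o(1))w_*$. Khintchine's inequality then gives $|M_t|\le Cr_*$.

Let $A'$ consist of the first coordinate of $M_t$ and of all coordinates exceeding $r_*\Lambda^{-1/8}$ in modulus, and let $A''=M_t-A'$. Then $|A'|_1\le C\Lambda^{-3/8}$. By Jensen's inequality and Berry–Esseen,

$$E|X|\ge E|\zeta\cdot A''|\ge\sqrt{2/\pi}\,|A''|-o(r_*).$$

Thus $|A''|\le(1-\varepsilon/2)r_*$, and $M_t$ is light for some $\kappa(\varepsilon)>1$.

By Lemma 4, $s(t)$ is confined for $3\le t\le T$. Lemma 5 now gives $M_{T-1}-M_3=(T-4)(\nu+o(\sqrt\alpha))$. The left side has norm at most $Cr_*$, so $T\le CT_*$. ∎

*Proof of Theorem 4.* Consider the random inputs to the region $|y_i|\le T_*+4$. Up to time $T_*$, each input is determined by a backward cone of $K^{O(T_*)}$ sites. With probability $1-o_K(1)$, these cones avoid one another and the region. We may therefore couple the inputs to uniformly chosen sites of independent copies of the network.

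For such a site $j$, the law of $\zeta_js_j(t)$ has two symmetries. Reversing a pattern $\mu\ge2$ reverses only coordinate $\mu$. Rotating the ring by one block reverses the whole vector. The law is therefore uniform on $\{\pm1\}^P$.

So at each fixed time the random links add fields $f_i$ that are independent of one another and of the patterns in the region. Each $Kf_i$ is a sum of $K_rP$ independent signs. Our estimates are uniform in the state, so a union bound over $t\le T_*$ suffices, and correlations in time play no role.

Now repeat the proof of Theorem 1, on a region that shrinks by $R$ on each side at each step. Since $f_i=\tilde O(\sqrt\alpha)$ outside mass $\alpha$, Lemma 4 with $\tau=o(1)$ still gives confinement. In Lemma 5, add $f_i$ to $\zeta_i\cdot A$ in the trial state and in $\ell_i$, and include it as a coordinate in Lemma 2. The tail exponents are unchanged up to $o(1)$, and $E[\zeta(X+f)]=A$, so (8) and Lemma 5 persist. The modified trial state is within $\tilde O(\sqrt\alpha)$ of $s^A$, which closes the induction.

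Finally, $X+f$ is within $o(t\sqrt\alpha)$, in Wasserstein distance, of a Gaussian with variance $\alpha(t^2+K_r/K)$. ∎

## V. STATIONARY WALLS

We construct the fixed points by minimizing the energy $\mathcal E(s)=-\frac12\langle s,Js\rangle$. In this section $\kappa=0.99$. Let $\mathcal B_x$ be the set of transverse $a$ with $|a-r_*n_x|\le r_*/500$. All these vectors are light. Put $V(a)=\mathcal E(s^a)-\mathcal E(s^0)$.

**Lemma 6.** *There is a transverse $a^*$ with $|a^*-r_*n|=o(r_*)$ such that, for all $a\in\mathcal B_x$,*

$$V(a)-V(a^*)\ge\sqrt\alpha\,\big[c\,|a-r_*n|^2-o(r_*^2)\big].$$

*Proof.* Write $a=q+d$, where $q$ collects the coordinates exceeding $\alpha^2$ in modulus. There are at most $\alpha^{-4}$ of them, and $|q|\le r_*/400$ because $|n|_\infty=o_K(1)$. Put $r=|d|$. With $\zeta'$ another independent copy of $\zeta$, define

$$Y=(\zeta-\zeta')\cdot a,\qquad Y_q=(\zeta-\zeta')\cdot q,\qquad\bar Y=\sqrt2\,rz+Y_q .$$

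*Step 1: expansion.* Substitute $\zeta_is_i^a=E\zeta_is_i^a+\tilde\zeta_i^a$ in the energy of the sites with $|y_i|<3$.

To bound the term quadratic in $\tilde\zeta$, cut these sites into intervals of mass $\rho=\alpha^{2/3}$. The intervals that are completely linked to a given one form two runs. By Lemma 2, completely linked pairs contribute in total $\rho^{-1}\tilde O(\sqrt{\alpha\rho}\,\sqrt\alpha)$. There are $O(1/\rho)$ partially linked pairs. Each contributes $\tilde O(\rho^2)$, by Lemma 1(a) and $|E\zeta_is_i^a|\le1$. The quadratic term is thus $\tilde O(\alpha^{2/3})$.

The same holds for $s^0$, whose linear term vanishes. Hence

$$V(a)=\Phi(a)-F(a)+\mathrm{negl},\qquad F(a)=\frac1K\sum_{|y_i|<2}\tilde\zeta_i^a\cdot H_a(y_i), \tag{13}$$

where $\Phi$ is the contribution of the means.

*Step 2: the mean.* By (5) and (7), we may replace sums by integrals and remove the clipping, at negligible cost. Two steps whose positions differ by $Y$ disagree on an area $1+Y^2-(|Y|-1)_+^2$ of the band $|y-y'|\le1$. So we may take

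$$\Phi(a)=\tfrac14E\big[\zeta\cdot\zeta'\,\big(Y^2-(|Y|-1)_+^2\big)\big].$$

The quadratic part cancels, since $E[\zeta\cdot\zeta'\,Y^2]=2EX^2-2|E\zeta X|^2=0$. In the remaining part, averaging over the pair $\zeta^\mu,\zeta'^\mu$ produces a second difference. This gives

$$\Phi(a)=\frac12\sum_{\mu\ge2}a_\mu^2\Pr(|Y^{(\mu)}|>1)-\frac14E(|Y|-1)_+^2, \tag{14}$$

where $Y^{(\mu)}$ is $Y$ with $\zeta^\mu-\zeta'^\mu$ replaced by a triangular variable on $[-2,2]$.

For a lower bound, drop the coordinates of $q$ from the sum. By Berry–Esseen and Hoeffding, we may replace $Y$ and the remaining $Y^{(\mu)}$ by $\bar Y$, at a cost $\tilde O(\alpha^2)$. The event $|Y_q|>1/2$ contributes $O(\alpha^2)$. Given a value $|Y_q|\le1/2$, the Gaussian tail gives $E(|\bar Y|-1)_+^2\le Cr^4\Pr(|\bar Y|>1)$, so the first term of (14) dominates. Since $\Pr(|\bar Y|>1)\ge\Pr(\sqrt2r|z|>1)$, we find

$$\Phi(a)\ge cr^3e^{-1/(4r^2)}-\alpha,\qquad\text{and}\qquad\Phi(a)\le e^{-1/(4r^2)}+\alpha\ \text{ if }q=0 .$$

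Recall that $e^{-1/(4r_*^2)}=\sqrt\alpha$, and set $r_\pm=r_*(1\pm\Lambda^{-3/4})$. Then

$$\Phi\ge-\alpha\ \text{ always},\qquad\Phi\ge\Lambda\sqrt\alpha\ \text{ if }r\ge r_+,\qquad\Phi=\mathrm{negl}\ \text{ if }q=0,\ r=r_- . \tag{15}$$

*Step 3: simplifying $F$.* Suppose that a vector function $f$ is $O(1)$-Lipschitz and bounded by $\rho=\alpha^{1/4}$. Summation by parts on intervals of mass $\rho$, with Lemma 2, gives

$$\frac1K\sum_i\tilde\zeta_i^a\cdot f(y_i)=\tilde O(\sqrt{\alpha\rho})=\mathrm{negl}, \tag{16}$$

and likewise with $\tilde\zeta_i^0$.

Let $y_0=r_*\ln\Lambda$. On $|y|\le y_0$, (5), (7) and (16) allow us to replace $H_a(y)$ by $ye_1+a$.

On $|y|>y_0$ we first replace $\tilde\zeta_i^a$ by $\tilde\zeta_i^0$. Indeed, $\Pr(|X|\ge y_0)\le2e^{-(\ln\Lambda)^2/3}$, so the partial sums of their difference are negligible by Lemma 2, and $H_a$ is Lipschitz. The first coordinate then drops out, and the coordinates of $q$ contribute $o_K(1)$ by Lemma 3. By (9) and Berry–Esseen, the rest of $H_a(y)$ equals $\varphi(y)d+O(\alpha^{1/4})$, where

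$$\varphi(y)=\Pr(|y+rz+\zeta\cdot q|<1).$$

Applying (16) again, we obtain $F(a)=\Psi(a)+d\cdot\Gamma_0+\mathrm{negl}$, with

$$\Psi(a)=\frac1K\sum_{|y_i|\le y_0}\big(|y_i+\zeta_i\cdot a|-E|y_i+\zeta\cdot a|\big),\qquad\Gamma_0=\frac1K\sum_{y_0<|y_i|<2}\varphi(y_i)\tilde\zeta_i^0 .$$

*Step 4: linearizing $\Psi$.* In the definitions that follow, round $(r,q)$ to a grid of mesh $1/K$. This costs $o_K(1)$. The grid has polynomially many points in $K$, so Lemma 3 applies at all of them.

Let $e=\Gamma_0/|\Gamma_0|$ and $a_0=q+re$. At each grid point, these vectors are independent of the patterns in $|y_i|\le y_0$. Let $\Gamma_1$ be the transverse part of

$$\nabla\Psi(a_0)=\frac1K\sum_{|y_i|\le y_0}\tilde\zeta_i^{a_0}.$$

By Hoeffding and Lemma 3, $\Psi(a_0)$ and $\Gamma_1\cdot e$ are $o_K(1)$, and $|\Gamma_1|^2=\alpha y_0+o_K(1)$.

Put $\Gamma=\Gamma_0+\Gamma_1$ and $\hat\Gamma=\Gamma/|\Gamma|$. Using Lemma 3 and $\int\varphi^2=E(2-|\bar Y|)_+$, we get

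$$|\Gamma|=\sqrt\alpha\,\big[1-\tfrac14E|\bar Y|+O(r_*^2)\big],\qquad|\hat\Gamma-e|+|e-n|\le C\sqrt{y_0}. \tag{17}$$

For $a'$ on the segment from $a_0$ to $a$, the states $s^{a'}$ and $s^{a_0}$ differ on expected mass at most $|d-re|+1/K$. Lemma 2 bounds the resulting change of $\nabla\Psi$. Integrating along the segment,

$$|F(a)-d\cdot\Gamma|\le C\sqrt\alpha\,\ln\Lambda\,\big(|d-re|+\Lambda^{-2}\big)^{3/2}.$$

Let $\beta=|d/r-\hat\Gamma|$. Then $d\cdot\Gamma=r|\Gamma|(1-\beta^2/2)$ and $|d-re|\le r(\beta+C\sqrt{y_0})$. By Young's inequality and the choice of $y_0$,

$$C\ln\Lambda\,(r\beta)^{3/2}\le\tfrac18r\beta^2+Cr^3\ln^4\Lambda,\qquad\ln\Lambda\;r^{3/2}y_0^{3/4}=o(r_*^2).$$

Therefore

$$F(a)/\sqrt\alpha\le r-\tfrac r4E|\bar Y|-\tfrac r4\beta^2+o(r_*^2), \tag{18}$$

with equality up to $o(r_*^2)$ when $\beta=0$.

*Step 5: comparison.* Take $a^*=r_-\hat\Gamma$, with $\Gamma$ computed at $(r,q)=(r_-,0)$. Its coordinates are $o_K(1)$ by Lemma 3, so it has $q=0$ and $\beta=0$. By (17), $|a^*-r_*n|=o(r_*)$.

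If $r\ge r_+$, the lemma follows from (15) and (18). Otherwise we use

$$E|\sqrt2rz+t|-E|\sqrt2rz|\ge c\min(t^2/r,|t|).$$

The Paley–Zygmund inequality for $Y_q$ then gives $E|\bar Y|\ge2r/\sqrt\pi+c|q|^2/r$. Since $r_+-r_-=o(r_*^2)$, Eqs. (13), (15) and (18) yield

$$\frac{V(a)-V(a^*)}{\sqrt\alpha}\ge\tfrac12(r_+-r)+c|q|^2+\tfrac r4\beta^2-o(r_*^2).$$

The lemma follows, because $|a-r_*n|\le|q|+r\beta+(r_+-r)+o(r_*)$. ∎

Next we show that leaving the family of trial states costs energy.

**Lemma 7.** *Let $a\in\mathcal B_x$. Let $s^a+v$ be a state, with $v$ supported in $|y_i|<3/4$, $\|v\|\le\Lambda^{-2}$ and $|Z(v)|=\tilde O(\sqrt\alpha)$. Then*

$$\mathcal E(s^a+v)-\mathcal E(s^a)\ge c\|v\|^2-\mathrm{negl}.$$

*Proof.* The difference equals $\langle|v|,\lambda\rangle-\frac12\langle v,Jv\rangle$, where $\lambda_i=s_i^a(Js^a)_i$. Let $v'$ be the part of $v$ in $|y_i|\ge1/4$. Two distinct unlinked sites of the support must both lie in that zone. So Lemma 1(a) gives

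$$\langle v,Jv\rangle\le|Z(v)|^2+C\Lambda(\|v'\|+\alpha)^2\le C\Lambda\|v'\|^2+\tilde O(\alpha).$$

By (8) and Lemma 1(c), the bound (11) holds for $s^a$ with $\ell_i=y_i+\zeta_i\cdot a$. Its exceptional sites contribute $\tilde O(\alpha)$, by Lemma 1(a). At the other sites,

$$\lambda_i\ge\tfrac12|\ell_i|-\theta\,1_{|\ell_i|\le2\theta}.$$

By (12), the last term costs at most $\theta(y)^2\alpha^{\kappa y^2-o(1)}+\tilde O(\alpha)$ on a strip at $y$. This is negligible, since $\kappa[2(1-y)^2+y^2]\ge2\kappa/3>1/2$.

Now apply (12) twice, first with $y=0$, $\tau=\|v\|/12$, and then with $y=1/4$, $\tau=\Lambda^{3/2}\|v'\|$. We get

$$\langle|v|,|\ell|\rangle\ge c\|v\|^2+c\Lambda^{3/2}\|v'\|^2-\tilde O(\alpha),$$

which absorbs the term $C\Lambda\|v'\|^2$. ∎

*Proof of Theorem 3.* Consider pairs consisting of a state $s$ and wall positions $x_1,\dots,x_b$. Call a pair *admissible* if, on the whole ring, $s$ is near a state $\hat s$ glued from trial states $\pm s^{a_k}$ at these positions, with $a_k$ transverse and $|a_k-r_*n_{x_k}|\le r_*/1000$.

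*A minimizer.* Let $\mathcal E_0$ be the least energy among states near the constant state $1$. Given an admissible state, undo the block signs and reset the zones $W$ to $1$. The result is near $1$, and the energy changes by at most $Cb$, by Lemma 1(a). So every admissible state has energy at least $\mathcal E_0-Cb$. The reverse construction gives an admissible pair with walls at the block boundaries and energy at most $\mathcal E_0+Cb$.

Starting from this pair, move as long as possible to an admissible pair of lower energy, displacing each wall by at most $R$. Energies lie in $K^{-2}\mathbb Z$, so there are at most $CbK^2$ moves. Each wall travels at most $CbK^3\le CL/K$. Let $s$ be the final state.

*Away from the walls.* Let $I$ be an interval of at most $K$ sites, at distance at least $0.74R$ from all walls, and put $u=(s-\hat s)1_I$. By Lemma 4 and confinement, $\hat s_i(J\hat s)_i\ge0.01$ outside mass $\alpha^{0.52}$ of $I$. The state $s-u$ is admissible, so Lemma 1(a) gives

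$$0\ge\mathcal E(s)-\mathcal E(s-u)\ge0.01\|u\|-C\Lambda^{-2}(\|u\|+\alpha)-\tilde O(\alpha^{0.52}).$$

Hence $\|u\|$ is negligible. This gives the last assertion of the theorem.

*At a wall.* Let $x$ and $a$ be the parameters of a wall, and let $M=M(s)$. By Lemma 1(a) and (8), $|M-a|\le C\Lambda^{-5/2}$. Recenter the wall at the half-integer $x'=x-RM_1$, and put $a'=M-M_1e_1$. By Lemma 3, $|n_{x'}-n_x|=o(1)$, so $a'\in\mathcal B_{x'}$.

On $|i-x'|<3R/4$, the trial state $s^{a'}$ centered at $x'$ coincides with $s^M$ centered at $x$. Let $v$ be the restriction of $s-s^M$ to this zone. By Lemma 2, $\|v\|\le C\Lambda^{-5/2}$. Outside the zone, both states have negligible errors in every interval of $K$ sites. Hence, by (8),

$$Z(v)=M(s)-M(s^M)+\mathrm{negl}=O(\sqrt\alpha).$$

Now replace $s$ on $|y_i|<2$ by the trial state $s^{a^*}$ centered at $x'$. The result is admissible, so its energy is not lower. The errors outside the zone affect the comparison negligibly, by Lemma 1(a). Lemmas 6 and 7 therefore give

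$$0\ge c\|v\|^2+\sqrt\alpha\,\big[c|a'-r_*n_{x'}|^2-o(r_*^2)\big].$$

Thus $\|v\|\le\alpha^{1/4}$ and $|a'-r_*n_{x'}|=o(r_*)$. The profile criterion gives width $r_*$ at $x'$. Equation (8) and Lemma 1(a) give the stated value of $\sum_{\mu\ge2}M_\mu^2$ there.

*Stationarity.* With all walls recentered, $s$ is within $C\alpha^{1/4}\ll\Lambda^{-3}$ of an allowed glued state on every interval of $K$ sites. Flipping any one neuron therefore gives an admissible pair that is reachable in one move, so the flip cannot lower the energy. Hence $s_ih_i\ge0$ for all $i$, and $s$ is a fixed point. ∎

## VI. CONCLUSIONS

At small load, the wall between a pattern and its negative is critical without any tuning of parameters. Starting from a sharp wall, the crosstalk variance grows as $\alpha t^2$ until it is close to $1/(2\ln(1/\alpha))$. On the purely local ring the same value fixes the minimal thickness of a stationary wall, and this thickness is attained when the blocks are long. The spatial resolution of block information thus improves only logarithmically as the load is lowered. The limit $\gamma b\to0$ studied in Ref. [1] is not affected, but at finite $\gamma b$ the block overlap must obey Eq. (4).

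We have not proved that the trajectory of Theorem 1 ends at one of the fixed points of Theorem 3, and thicker stationary walls are not excluded. With random links, only the growth law is established. The error terms decay slowly in $\ln(1/\alpha)$, so the constants should not be read as numerical predictions at the loads simulated in Ref. [1].

[1] D. Dominguez, K. Koroutchev, E. Serrano and F. B. Rodríguez, *Structured Information in Metric Neural Networks*, arXiv preprint (July 2005).

[2] A. J. Noest, Phys. Rev. Lett. **63**, 1739 (1989).

[3] A. Bovier, V. Gayrard and P. Picco, Commun. Math. Phys. **186**, 323 (1997); arXiv:cond-mat/9602024.

[4] C. M. Newman, Neural Networks **1**, 223 (1988).

[5] J. Komlós and R. Paturi, Neural Networks **1**, 239 (1988).

[6] L. G. Roberts, IRE Trans. Inf. Theory **8**, 145 (1962).

[7] D. J. Amit, H. Gutfreund and H. Sompolinsky, Ann. Phys. **173**, 30 (1987).

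[8] M. Rudelson and R. Vershynin, Electron. Commun. Probab. **18**, no. 82 (2013).

[9] E. Giné and A. Guillou, Ann. Inst. H. Poincaré Probab. Statist. **37**, 503 (2001).

[10] M. Talagrand, Invent. Math. **126**, 505 (1996).
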